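\documentclass[pre,11pt,reprint]{revtex4-1}

\usepackage{amsmath}
\renewcommand{\vec}{\mathbf}
\newcommand{\mat}{\mathbf}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A short proof that neighborhood message passing is exact\\ on networks without long primitive cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of the exactness theorem of Cantwell and Newman for message passing on networks with loops.  The theorem says that their $r$th approximation gives the true cluster size distribution for bond percolation, and the true spectral density of a real symmetric matrix, whenever the underlying finite network has no primitive cycle longer than~$r+2$.  Our proof rests on one observation: in such a network, a cycle that has one edge in a neighborhood has all of its edges there.  The percolation equations then follow from independence and the spectral equations from Gaussian elimination, with no counting of walks.  The argument also shows that the iteration reaches its solution in finitely many steps.  We define primitive cycles in terms of edges, following Kirkley, Cantwell, and Newman.  The original preprint words the definition in terms of nodes.  We show that with this wording the claim fails on a network of six nodes, and that it holds, by the same proof, if the neighborhoods are slightly enlarged.
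\end{abstract}

\maketitle

\section{Introduction}
Message passing computes global properties of a network by iterating local equations~\cite{MM09}.  It has been used for percolation~\cite{KNZ14}, for the spectra of sparse matrices~\cite{RPKT08}, and for many problems of inference.  In its usual form it is exact on trees, but short loops can make it inaccurate.  Cantwell and Newman~\cite{CN19} addressed this difficulty with a sequence of approximations, in the $r$th of which a node collects messages from a neighborhood containing all cycles of length up to $r+2$ through it.  Their main theoretical result, worked out for percolation and for spectra, is that this approximation is exact if the network has no primitive cycle longer than~$r+2$.

In this paper we give a short and self-contained proof of that result for both problems.  We use the definition of a primitive cycle given by Kirkley, Cantwell, and Newman~\cite{KCN21}, which refers to the edges of the cycle.  The definition in the preprint of Ref.~\cite{CN19} refers to nodes instead, but the derivation there uses the property that a node's neighborhood contains every loop through that node, and it is the edge definition that guarantees this.  The node definition is dealt with in the appendix.

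Several arguments for exactness have been given previously.  The original one~\cite{CN19} notes that deleting the edges of a neighborhood disconnects its nodes from one another, and then treats the two problems by expanding generating functions.  For percolation this is brief, and our calculation is a condensed form of it.  For spectra it involves four families of sums over walks and excursions, which are convolved and resummed in Eqs.~(12) to~(23) of that paper.  In both cases the equations for the messages themselves are obtained by analogy, and convergence is not proved.  Kirkley et al.~\cite{KCN21} carry the idea over to spin models by expanding the network in successive layers of neighborhoods.

A second approach is to build an auxiliary tree~\cite{Hack24}.  Hack~\cite{Hack25a} shows that the pairwise intersections of neighborhoods fall into equivalence classes that form a hypertree, and obtains in this way a more economical algorithm.  His treatment of percolation and spectra~\cite{Hack25b} adapts the expansions of Ref.~\cite{CN19} to these classes.

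A third argument is due to Yang, Wang, and Lan~\cite{YWL26}, who study a related algorithm on factor graphs and prove that it reaches a unique fixed point in finitely many steps.  They assume a bound on the length of all cycles, primitive or not, and proceed through a four-part lemma on the layered expansion.  The induction that ends our argument is of the same familiar kind as theirs.

The proof given here needs no layers, auxiliary tree, or sums over walks.  We show directly that the part of the network behind each message consists of one local piece with the parts behind the incoming messages attached to it, and then compute the effect of a single such attachment.  The ingredients are classical.  The fact about cycles that we use belongs to Whitney's theory of blocks~\cite{Whitney32}, although we prove it from scratch.  Attachment is the rooted product, whose characteristic polynomial was found by Godsil and McKay~\cite{GM78}.  And elimination by Schur complements is a standard route to resolvent equations, both on trees and on networks assembled from cycles~\cite{MNB11,BMN12}.  Our contribution is the short route from these ingredients to the theorem.

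\section{Message passing}
\label{sec:mp}
Our networks are undirected and simple and, unless we say otherwise, have a finite number~$n$ of nodes.  We take them to be connected, since components can be treated separately.  Paths and cycles are self-avoiding.

Suppose that $B$ is a network with a distinguished node~$j$, its root.  We are interested in two quantities, both denoted~$H_B(z)$.  For percolation, edges are occupied independently with probability~$p$ and
\begin{equation}
H_B(z) = \langle z^s \rangle,
\label{eq:Hperc}
\end{equation}
where $s$ is the size of the cluster containing the root.  For spectra, we have a real symmetric matrix~$\mat{A}$ whose nonzero off-diagonal elements are the edges of the network.  We write $\mat{A}_B$ for the part of it carried by the nodes and edges of~$B$, diagonal included, and for $\im z>0$ we define $H_B(z)$ by
\begin{equation}
\frac{1}{z-H_B(z)} = \bigl[ (z\mat{I}-\mat{A}_B)^{-1} \bigr]_{jj}.
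\label{eq:Hspec}
\end{equation}
In either problem the goal is to find~$H_i(z)$, the value for the whole network rooted at~$i$.  In the first, its coefficients give the distribution of the size of $i$'s cluster.  In the second, it gives
\begin{equation}
\rho(z) = -\frac{1}{n\pi}\Tr (z\mat{I}-\mat{A})^{-1}
        = -\frac{1}{n\pi}\sum_i \frac{1}{z-H_i(z)},
\end{equation}
whose imaginary part tends to the spectral density as $z$ approaches the real axis.

Now fix $r\ge0$.  The neighborhood~$N_i$, rooted at~$i$, is the subnetwork formed by~$i$, the edges at~$i$, and all cycles through~$i$ of length at most~$r+2$.  For each node $j\ne i$ of~$N_i$, the subnetwork~$N_{j\setminus i}$, rooted at~$j$, is formed by~$j$ and those edges of~$N_j$ that are not in~$N_i$.  (A subnetwork always includes the ends of its edges.)  The equations of Ref.~\cite{CN19} have one message $H_{i\leftarrow j}$ for each such pair, and can be written
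\begin{align}
H_{i\leftarrow j} &= F_{N_{j\setminus i}}(\vec{H}_{j\leftarrow}),
\label{eq:message}\\
H_i &= F_{N_i}(\vec{H}_{i\leftarrow}),
\label{eq:output}
\end{align}
where $\vec{H}_{j\leftarrow}$ is the vector of messages~$H_{j\leftarrow k}$.

Here $F_N(\vec{y})$, for a network~$N$ with root~$j$, has one argument~$y_k$ for each node in the set~$K$ of non-root nodes of~$N$.  For percolation,
\begin{equation}
F_N(\vec{y}) = z\, \Bigl\langle\, \prod_{k\in\Gamma} y_k \Bigr\rangle,
\label{eq:Fperc}
\end{equation}
where $\Gamma\subseteq K$ is the set of nodes joined to~$j$ by occupied paths in~$N$, and the average is taken exactly rather than by sampling.  For spectra,
\begin{equation}
F_N(\vec{y}) = A_{jj} + \vec{v}^T (\mat{D}-\mat{A}')^{-1} \vec{v},
\label{eq:Fspec}
\end{equation}
where vectors and matrices are indexed by~$K$.  The vector~$\vec{v}$ holds the elements of~$\mat{A}$ on the edges of~$N$ at~$j$, the matrix~$\mat{A}'$ holds those on the remaining edges of~$N$ and has zero diagonal, and $\mat{D}$ is diagonal with $D_{kk}=z-y_k$.  If $K$ is empty the two formulas reduce to $z$ and~$A_{jj}$.

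Finally, a cycle through~$i$ is \textit{primitive} at~$i$ if one of its edges lies on no shorter cycle through~$i$~\cite{KCN21}.  The result to be proved is the following.

\medskip\noindent
\textbf{Theorem.} \textit{Suppose that a network of $n$ nodes has no cycle longer than $r+2$ that is primitive at any of its nodes.  Then the message equations~\eqref{eq:message} have exactly one solution, iteration reaches it from any starting values in at most $n-1$ sweeps, and Eq.~\eqref{eq:output} then gives the true~$H_i(z)$ for every~$i$.  For percolation this holds for all $0\le p\le1$ and all~$z$.  For spectra it holds for $\im z>0$, with messages and starting values taken in the half-plane $\im H\le0$.}
\medskip

We use the hypothesis only once.  If an edge lies on a cycle through~$i$, then the shortest such cycle is primitive at~$i$, and so has length at most~$r+2$.  Hence
\begin{equation}
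N_i = \{i\} \cup \{\text{edges at $i$}\} \cup \{\text{all cycles through $i$}\}.
\label{eq:full}
\end{equation}

\section{Exactness on networks with loops}
\label{sec:proof}
We begin with the observation on which the proof rests: \textit{a cycle that has an edge in~$N_i$ lies entirely in~$N_i$.}

Let $Z$ be the cycle.  If it passes through~$i$ we are done by~\eqref{eq:full}.  If not, the edge in question is not at~$i$, so it lies on a cycle~$C$ through~$i$, and $C$ meets~$Z$ in at least two nodes.  Follow~$C$ from~$i$ in each direction until it first reaches~$Z$.  This gives a path through~$i$ that meets~$Z$ only at its two distinct ends.  Each of the two arcs of~$Z$ between those ends closes the path into a cycle through~$i$, so both arcs lie in~$N_i$, as claimed.

Let us say that $B$ is \textit{$N$ with branches $B_k$ attached} if $B$ is the union of~$N$ and of node-disjoint networks~$B_k$, one for each non-root node~$k$ of~$N$, such that $B_k$ meets~$N$ in the single node~$k$.  We root $B$ at the root of~$N$ and $B_k$ at~$k$.  For each node $j\ne i$ of~$N_i$, let $B_{i\leftarrow j}$ be the component containing~$j$ when the edges of~$N_i$ are deleted from the network.  The observation has two consequences:
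\begin{enumerate}
\item[(a)] The whole network is $N_i$ with the branches~$B_{i\leftarrow j}$ attached.
\item[(b)] Each $B_{i\leftarrow j}$ is $N_{j\setminus i}$ with the branches~$B_{j\leftarrow k}$ attached.
\end{enumerate}

To prove~(a), note that the deletion isolates~$i$ and leaves at least one node of~$N_i$ in every component.  Suppose some component has two.  Take a shortest surviving path between distinct nodes of~$N_i$, so that its interior avoids~$N_i$, and join its ends by a path within the connected network~$N_i$.  The result is a cycle that lies only partly in~$N_i$, which is impossible.

To prove~(b), take an edge of~$N_{j\setminus i}$.  Either it is at~$j$, or it is on a cycle through~$j$, and by the observation that cycle has no edge in~$N_i$.  In both cases the edge belongs to~$B_{i\leftarrow j}$.  Thus the edges of~$N_j$ within~$B_{i\leftarrow j}$ are precisely those of~$N_{j\setminus i}$.  By~(a), $B_{i\leftarrow j}$ touches the rest of the network only at~$j$.  So a node $k\ne j$ of~$N_j$ lies in~$B_{i\leftarrow j}$ just when it lies in~$N_{j\setminus i}$, and the branch~$B_{j\leftarrow k}$, being connected and avoiding~$j$, lies wholly inside or wholly outside~$B_{i\leftarrow j}$ along with~$k$.  Statement~(a) for node~$j$, restricted to~$B_{i\leftarrow j}$, is therefore statement~(b).

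All that we need to know about percolation and spectra is the identity
\begin{equation}
H_B = F_N(\vec{y}) \qquad\text{with } y_k = H_{B_k},
\label{eq:attach}
\end{equation}
valid whenever $B$ is $N$ with branches~$B_k$ attached.  We verify it below, and check there also that the spectral iteration is well defined.

Granting these points, the theorem follows.  By~(b) the values $H_{i\leftarrow j}=H_{B_{i\leftarrow j}}$ satisfy Eq.~\eqref{eq:message}, and by~(a) they make Eq.~\eqref{eq:output} exact.  By~(b) again, each message depends only on messages whose branches have strictly fewer nodes.  By induction on~$t$, a message whose branch has at most $t$ nodes is therefore correct from the $t$th sweep onward, whatever the starting values.  No branch has more than $n-1$ nodes, so $n-1$ sweeps suffice.  And since any solution is left unchanged by the iteration, there is no other solution.

\subsection{Percolation}
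\label{sec:percolation}
Let $s_k$ be the size of the cluster of~$k$ within~$B_k$.  A branch can be entered and left only through its root, so the cluster of the root of~$B$ has size $s=1+\sum_{k\in\Gamma}s_k$.  The set~$\Gamma$ and the sizes~$s_k$ are determined by disjoint sets of edges, and are thus independent.  Averaging first over the branches, we get
\begin{equation}
H_B(z) = z\,\Bigl\langle\, \prod_{k\in\Gamma} z^{s_k} \Bigr\rangle
       = z\,\Bigl\langle\, \prod_{k\in\Gamma} H_{B_k}(z) \Bigr\rangle,
\end{equation}
which is Eq.~\eqref{eq:attach}.  This proves the theorem for percolation.  The equations of Ref.~\cite{CN19} for the mean cluster size are the derivatives at $z=1$ of the polynomial identities~\eqref{eq:message} and~\eqref{eq:output}, so they too are exact.

On a finite network $H_i(1)=1$.  To obtain a percolating cluster we can allow the network to be infinite, with finite degrees and the same bound on primitive cycles.  The neighborhoods are then still finite, and the proofs of (a), (b), and Eq.~\eqref{eq:attach} are unchanged if we take $0\le z\le1$ and set $z^\infty=0$, even at $z=1$.  Start the messages at zero.  Since $F_N$ is $z$ times a polynomial with nonnegative coefficients, induction shows that after $t$ sweeps each message is a polynomial in~$z$ whose coefficients lie between zero and the true ones, and equal the true ones up to order~$z^t$.  The error is thus at most the probability that $t<s<\infty$ in the corresponding branch, which tends to zero.  So the iteration converges to the true messages, and $1-H_i(1)$ is exactly the probability that $i$ belongs to an infinite cluster.

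\subsection{Matrix spectra}
\label{sec:spectra}
We use the Schur complement formula, which is Gaussian elimination in block form.  If a matrix and its lower right block~$\mat{S}$ are both invertible, then
\begin{equation}
\begin{pmatrix} \mat{P} & \mat{Q} \\ \mat{Q}^T & \mat{S} \end{pmatrix}^{\!-1}
= \begin{pmatrix} (\mat{P}-\mat{Q}\mat{S}^{-1}\mat{Q}^T)^{-1} & \ast\, \\ \ast & \ast\, \end{pmatrix}.
\label{eq:schur}
\end{equation}
Every principal submatrix of $z\mat{I}-\mat{A}_B$ is invertible, because $\mat{A}_B$ is real symmetric and $z$ is not real.  Eliminating all nodes but the root~$j$, and comparing with Eq.~\eqref{eq:Hspec}, we find for any rooted network that
\begin{equation}
H_B = A_{jj} + \vec{a}^T (z\mat{I}-\mat{A}_{B-j})^{-1} \vec{a},
\label{eq:root}
\end{equation}
where $B-j$ is $B$ without its root and $\vec{a}$ holds the elements on the edges of~$B$ at~$j$.

Now let $B$ be $N$ with branches attached.  Then $\vec{a}$ equals~$\vec{v}$ on~$K$ and vanishes elsewhere, so we need only the $K\times K$ block of the inverse in~\eqref{eq:root}.  We find it by eliminating the nodes outside~$K$.  The sets $B_k-k$ are not coupled to one another, and each is coupled to~$K$ only at~$k$.  The sole effect of the elimination is therefore to subtract from each diagonal element $z-A_{kk}$ the last term of Eq.~\eqref{eq:root} for the network~$B_k$, which is $H_{B_k}-A_{kk}$.  That element becomes $z-H_{B_k}$, the required block is $(\mat{D}-\mat{A}')^{-1}$ with $y_k=H_{B_k}$, and Eq.~\eqref{eq:root} becomes Eq.~\eqref{eq:attach}.

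It remains to check that the iteration is well defined.  If all $\im y_k\le0$, then $\im \vec{x}^\dagger(\mat{D}-\mat{A}')\vec{x}\ge|\vec{x}|^2\im z$ for every complex vector~$\vec{x}$, so $\mat{D}-\mat{A}'$ is invertible.  For $\vec{x}=(\mat{D}-\mat{A}')^{-1}\vec{v}$, the number $\vec{v}^T\vec{x}$ is the complex conjugate of $\vec{x}^\dagger(\mat{D}-\mat{A}')\vec{x}$, so $\im F_N(\vec{y})\le0$ and the messages stay in the half-plane.  This completes the proof of the theorem.

Cantwell and Newman state their equations both in the matrix form~\eqref{eq:Fspec} and as sums over excursions.  The second form is the expansion of the first in the geometric series $(\mat{D}-\mat{A}')^{-1}=\sum_{l\ge0}\mat{D}^{-1}(\mat{A}'\mat{D}^{-1})^l$.  The series converges for large~$|z|$, since by~\eqref{eq:root} the exact messages are bounded there.

\section{Conclusions}
In this paper we have proved that the message passing equations of Cantwell and Newman for percolation and spectra are exact on finite networks with no primitive cycle, in the edge sense, longer than~$r+2$.  On such a network a cycle lies either entirely in a neighborhood or shares no edge with it.  As a result every message describes a branch of the network, and each branch is assembled from smaller ones in just the way that the equations prescribe.

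The two problems enter only through Eq.~\eqref{eq:attach}, so the same proof applies to any other quantity that obeys an identity of this form.  It says nothing about the accuracy of the method on networks that do have long primitive cycles, and bounds on the error in that case would be a natural subject for further work.

\appendix
\section{The definition of a primitive cycle}
Nothing in this appendix is needed for the proof above.  Its purpose is to show that no strength has been lost by defining primitive cycles in terms of edges.

The preprint of Ref.~\cite{CN19} calls a cycle through~$i$ primitive if one of its \emph{nodes} lies on no shorter cycle through~$i$.  With this wording the exactness claim is false.  Consider a wheel, made of a cycle on nodes $1,\dots,5$ and a hub joined to all five.  Any two nodes lie on a common cycle of length at most four, so the node condition holds with $r=2$.  The neighborhood of the hub is the whole wheel, but that of a rim node omits one edge, the opposite edge of the rim.  For node~1 this is the edge~$(3,4)$.  In the percolation equations a message to a rim node therefore equals~$z$ unless it comes from an end of the omitted edge, and
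\begin{equation}
H_{1\leftarrow3} = z(1-p+pH_{3\leftarrow4}) = z(1-p+pz),
\end{equation}
with the same value for~$H_{1\leftarrow4}$.  At $p=1$, Eq.~\eqref{eq:output} gives $H_1=z\cdot z^3\cdot(z^2)^2=z^8$, a cluster of eight nodes in a network of six.

The node condition does suffice if each neighborhood is enlarged to include all edges between its nodes.  To see this, let $N_i^*$ be the right-hand side of~\eqref{eq:full}.  A shortest cycle through~$i$ and another given node is primitive in the node sense, so $N_i$ and~$N_i^*$ have the same nodes.  The proof of~(a) applies to~$N_i^*$ on any network, and shows that $N_i^*$ contains every edge between its nodes.  The enlarged neighborhood is therefore~$N_i^*$, Eq.~\eqref{eq:full} holds for it, and Section~\ref{sec:proof} applies without change.

For the original neighborhoods, on the other hand, the spectral algorithm goes wrong on every network that violates the edge condition.  Suppose that a cycle~$C$ of length $L>r+2$ is primitive at~$i$, with an edge~$e$ that lies on no shorter cycle through~$i$.  Then $C$ is not contained in~$N_i$.  This is clear if $e$ is not at~$i$.  If $e=(i,a)$, then the next edge of~$C$ after~$a$ is outside~$N_i$, since any cycle of length at most $r+2$ through $i$ and~$a$ would have~$e$ as an edge or a chord, putting $e$ on a cycle through~$i$ shorter than~$C$.

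Let $\mat{A}$ be the adjacency matrix, and perform $t$ simultaneous updates of all messages, starting from zero.  By Eq.~\eqref{eq:attach}, the resulting estimate of~$H_i$ is the exact value for a network~$T$ built as follows: take a copy of~$N_i$, attach a fresh copy of~$N_{j\setminus i}$ at each non-root node~$j$, attach a fresh copy of~$N_{k\setminus j}$ at each non-root node~$k$ of these, and so on for $t$ generations.  The edges at any node of~$T$ are copies of distinct edges of the original network, because at a node~$k$ those of the parent piece belong to~$N_j$ and those of the attached piece do not.  Distinct closed walks from the root of~$T$ thus project to distinct closed walks from~$i$.  None projects to~$C$, since such a walk would be a cycle through the root of~$T$ and hence confined to the copy of~$N_i$.  The algorithm therefore undercounts closed walks of length~$L$ at~$i$ and overcounts them at no node.  The $L$th moment of its spectral density is too small by at least~$1/n$, however large $t$ may be.

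\end{document}
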